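# When Does Spectral Shrinkage of the Kernel Mean Beat Scalar Shrinkage?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical kernel mean can be shrunk by a single factor or, spectrally, by a separate factor along each kernel principal component. We show that for the Gaussian kernel the better choice is decided by the tails of the distribution. Scalar shrinkage lowers the risk by order $n^{-2}$. For light tails, including all finite Gaussian mixtures, spectral shrinkage lowers it by only $o(n^{-2})$, even if its parameter is chosen with knowledge of both the sample and the true kernel mean. For stretched exponential and polynomial tails we find the exact order of the improvement. For densities proportional to $e^{-|x|^a}$ on $\mathbb R^d$, the two methods change places at $a=\min(1,d/2)$. The explanation is that spectral shrinkage acts as a continuous form of absolute discounting.

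## 1. Introduction

This paper compares two estimators of the kernel mean $\mu=\int k(x,\cdot)\,d\mathbb P(x)$, an element of the reproducing kernel Hilbert space (RKHS) $\mathscr H$ of a kernel $k$. Given an i.i.d. sample $x_1,\dots,x_n$ from $\mathbb P$, write $k_x=k(x,\cdot)$, $\hat\mu=\frac1n\sum_ik_{x_i}$ and $\hat\Sigma=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$. Muandet et al. (2016) proposed to improve on $\hat\mu$ by
$$\hat\mu_\alpha=(1-\alpha)\hat\mu\qquad\text{and}\qquad\check\mu_\lambda=\hat\Sigma(\hat\Sigma+\lambda)^{-1}\hat\mu .$$
The first, with $\alpha$ chosen by leave-one-out cross-validation, is their regularized kernel mean shrinkage estimator (R-KMSE). The second is their spectral estimator (S-KMSE).

The scalar estimator is well understood. Data-driven choices of $\alpha$ come within $O(n^{-3/2})$ of the risk of the best fixed $\alpha$ (Muandet et al., 2016, Theorems 7 and 10), and Utpala and Sriperumbudur (2022) obtained a remainder of $O(n^{-2})$. S-KMSE tended to do best in the original experiments. It has been extended to other spectral filters (Muandet et al., 2014) and given a Bayesian interpretation (Flaxman et al., 2016). Its published guarantees concern consistency and rates of convergence. These cannot separate it from $\hat\mu$, which already has the minimax rate (Tolstikhin et al., 2017).

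We therefore ask how much risk S-KMSE removes, and which feature of $\mathbb P$ determines the amount. The usual argument in its favour is that separate factors in a fixed basis are more flexible than one factor (Muandet et al., 2014, Theorem 2). But the eigenvectors of $\hat\Sigma$ come from the same sample as $\hat\mu$, and this changes the conclusion.

### 1.1 Contributions

1. In Section 2, we express S-KMSE as a discounting rule. If $\mu$ is constant on the support of $\mathbb P$, we show that no monotone spectral filter beats the scalar rule of the same total mass, on any sample (Theorem 3).

2. In Section 3.2, we show that for the Gaussian kernel and light tails, every way of choosing $\lambda$ gains at most $o(n^{-2})$ over $\hat\mu$ (Theorem 5). For isotropic Gaussian data with $d\ge2$, R-KMSE thus eventually beats S-KMSE however the latter is tuned.

3. In Section 3.3, we find the order of the best gain for heavy tails (Theorem 6). It is $n^{-2}(\log n)^{d/a-2}$ for the density proportional to $e^{-|x|^a}$ with $a<1$. It is $n^{-2+d/(d+\nu)}$ for a Student distribution with $\nu$ degrees of freedom.

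## 2. Spectral Shrinkage as Discounting

### 2.1 Definitions & Notation

The kernel is bounded, $\mathbf K$ is its Gram matrix, and $\mathbf 1=(1,\dots,1)^\top$. We write $\|\cdot\|$ for the norm of $\mathscr H$, $\|\cdot\|_2$ for that of $L^2(\mathbb R^d)$, and $|\cdot|$ for Euclidean norm or volume. The $L^2$ Sobolev space of order $m$ is $H^m$. Put $\rho=\|\mu\|^2$ and
$$D=\sum_i\delta_{x_i}-n\mathbb P,\qquad z=\int k_x\,dD=n(\hat\mu-\mu).$$
With $\eta=n\lambda$, define
$$G(\eta)=n^2\big(\|\hat\mu-\mu\|^2-\|\check\mu_\lambda-\mu\|^2\big),\qquad\Gamma_n=\sup_{\eta>0}\mathbb EG(\eta),\qquad\Gamma_n^*=\mathbb E\sup_{\eta>0}G(\eta).$$
The best deterministic $\lambda$ reduces the risk by $\Gamma_n/n^2$. No choice of $\lambda$, cross-validated or otherwise, reduces it by more than $\Gamma_n^*/n^2$. Clearly $0\le\Gamma_n\le\Gamma_n^*$.

### 2.2 A Representation of S-KMSE

The following objects all depend on $\eta$:
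$$w=(\mathbf K+\eta)^{-1}\mathbf 1,\qquad f=\sum_iw_ik_{x_i},\qquad r=1-f,\qquad M=\|f\|^2+\eta|w|^2 .$$

**Proposition 1.** *We have $\check\mu_\lambda=\hat\mu-\lambda f$ and $r(x_i)=\eta w_i$, so that $\sum_ir(x_i)^2\le\eta M$. Moreover,*
$$G=2\eta N-\eta^2\|f\|^2,\qquad\text{where}\quad N=\int f\,dD=-\int r\,dD,\tag{1}$$
$$M=\min_{h\in\mathscr H}\Big\{\|h\|^2+\eta^{-1}\sum_i(1-h(x_i))^2\Big\}.\tag{2}$$
*The quantities $\|f\|$ and $M$ are nonincreasing in $\eta$, while $\eta\|f\|$ and $\eta M$ are nondecreasing.*

**Proof.** The equation $(\mathbf K+\eta)w=\mathbf 1$ says that $r(x_i)=\eta w_i$. Hence $(\hat\Sigma+\lambda)f=\hat\mu$, which gives $\check\mu_\lambda=\hat\mu-\lambda f$ and is the optimality condition for (2). Thus $G=\|z\|^2-\|z-\eta f\|^2$, which is (1) because $D$ has total mass zero. Diagonalizing $\mathbf K$ gives the monotonicity. ∎

**Remark 2.** (i) The correction $f$ is the kernel ridge regression of the constant label $1$. At $\eta=0$, $w$ and $M$ are the weighting and the magnitude of $\mathbf K$ (Leinster, 2013), and $f$ is the potential function of Meckes (2015).

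(ii) For the kernel $k(x,y)=1\{x=y\}$, a symbol seen $m$ times receives mass $\frac1n\big(m-\frac{\eta m}{m+\eta}\big)$. For small $\eta$, every observed symbol loses about the same amount. This is absolute discounting (Ney et al., 1994), which suggests that S-KMSE helps where the sample is sparse.

### 2.3 Distributions with a Constant Kernel Mean

**Theorem 3.** *Suppose $\mu$ is constant on a set of full $\mathbb P$-measure, and the sample lies in that set. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, possibly depending on the sample, and put $\bar\psi=\frac1n\mathbf 1^\top\psi(\mathbf K/n)\mathbf 1$. Then*
$$\|\bar\psi\hat\mu-\mu\|\le\|\psi(\hat\Sigma)\hat\mu-\mu\|.$$

**Proof.** The constant equals $\int\mu\,d\mathbb P=\rho$. So $\sum_i\beta_ik_{x_i}$ has loss $\beta^\top\mathbf K\beta-2\rho\mathbf 1^\top\beta+\rho$. The two estimators have $\beta=\bar\psi\mathbf 1/n$ and $\beta=\psi(\mathbf K/n)\mathbf 1/n$, and these vectors have the same sum.

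Let $(\gamma_j,u_j)$ be orthonormal eigenpairs of $\mathbf K/n$, and let $\gamma$ take the value $\gamma_j$ with probability $(u_j^\top\mathbf 1)^2/n$. The spectral loss minus the scalar loss is
$$E[\gamma\psi(\gamma)^2]-E[\gamma]\,(E\psi(\gamma))^2=\operatorname{Cov}(\gamma,\psi(\gamma)^2)+E[\gamma]\operatorname{Var}\psi(\gamma).$$
The covariance is nonnegative because $\psi^2$ is nondecreasing. ∎

**Example 1.** The theorem applies to the uniform distribution on a sphere or torus with an invariant kernel. It covers S-KMSE and the truncated SVD, iterated Tikhonov and $L^2$-boosting filters of Muandet et al. (2014).

## 3. The Gain for the Gaussian Kernel

From now on $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$ on $\mathbb R^d$, and $\mathbb P$ has a density $p$. We keep $p$, $d$ and $\sigma$ fixed as $n\to\infty$. With $\Theta$ denoting an invertible matrix, we consider three classes.

- **(L)** $p$ is a finite mixture of densities proportional to $\exp(-|\Theta(x-y)|^a)$, with a common $a>1$ and with $\Theta,y$ depending on the component. We also include compactly supported $p$ that are bounded below on some ball, and then put $a=\infty$.
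- **(S)** $p\propto\exp(-|\Theta x|^a)$ with $0<a<1$.
- **(P)** $p\propto(1+|\Theta x|^2)^{-d/(2\kappa)}$ with $0<\kappa<1$.

### 3.1 The Scalar Benchmark

The risk of $\hat\mu$ is $\Delta=(1-\rho)/n$. The best fixed $\alpha$ reduces it by $\Delta^2/(\Delta+\rho)\sim n^{-2}(1-\rho)^2/\rho$ (Muandet et al., 2016, Theorem 1). A routine expansion gives the corresponding limit for R-KMSE, whose parameter is
$$\alpha_r=\frac{1-\|\hat\mu\|^2}{(n-2)\|\hat\mu\|^2+1/n}.$$

**Proposition 4.** *As $n\to\infty$,*
$$n^2\big(\Delta-\mathbb E\|\hat\mu_{\alpha_r}-\mu\|^2\big)\to\frac{(1-\rho)^2}{\rho}-\frac{4\operatorname{Var}\mu(x_1)}{\rho^2}.$$

**Proof.** See Section 4.2. ∎

### 3.2 Light Tails

**Theorem 5.** *Under* (L), *$\Gamma_n^*=O((\log n)^{-d/2+\varepsilon})$ for every $\varepsilon>0$, and $\Gamma_n=O((\log n)^{-q})$ for every $q$.*

**Proof.** See Section 4.4. ∎

**Example 2 (Gaussian data).** Let $\mathbb P=\mathcal N(0,\tau\sigma^2I_d)$ and $m=d/2$. Define $0<u<v$ by
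$$e^v=1+2\tau,\qquad e^u=\frac{(1+2\tau)^2}{(1+\tau)(1+3\tau)}.$$
Gaussian integration gives $\rho=e^{-mv}$ and $\mathbb E\mu(x_1)^2=\rho^2e^{mu}$. The limit in Proposition 4 is therefore
$$(2\cosh mv-2)-4(e^{mu}-1).$$
At $m=1$ the two terms are $\frac{4\tau^2}{1+2\tau}>\frac{4\tau^2}{(1+\tau)(1+3\tau)}$. Their ratio increases with $m$, because $v\coth\frac{mv}2\ge\frac v{1-e^{-mv}}\ge\frac u{1-e^{-mu}}$. So the limit is positive for $d\ge2$. For every bandwidth and all large $n$, R-KMSE then has smaller risk than S-KMSE with any choice of $\lambda$.

### 3.3 Heavy Tails

Define
$$V=(\log n)^{d/a},\quad U=(\log n)^{d/a-1}\quad\text{under (S)},\qquad\quad V=U=n^\kappa\quad\text{under (P)}.$$
Up to constants, $V$ is the volume of the region $\{np\ge1\}$ covered by the sample, and $U$ is the volume of the sparse layer $\{e^{-1}\le np\le e\}$.

**Theorem 6.** *Under* (S) *or* (P),
$$\Gamma_n\asymp\Gamma_n^*\asymp U^2/V.$$
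*This order is attained by a deterministic $\lambda\asymp U/(nV)$.*

**Proof.** See Section 4.6. ∎

**Remark 7.** (i) For $p\propto e^{-|x|^a}$ with $a\ne1$, the theorems give $\Gamma_n\to\infty$ if $a<\min(1,d/2)$ and $\Gamma_n^*\to0$ if $a>\min(1,d/2)$.

(ii) The choice $\eta\asymp U/V$ is the continuous counterpart of the number of singletons divided by the number of distinct symbols. That ratio is the Good–Turing type discount for discrete power laws (Ohannessian and Dahleh, 2012).

## 4. Proofs

### 4.1 Preliminary Estimates

Rescaling preserves the three classes, so we take $k(x,y)=e^{-\pi|x-y|^2}$. Then $k(x,y)=(\varphi*\varphi)(x-y)$ for the probability density $\varphi(x)=2^{d/2}e^{-2\pi|x|^2}$. The formula $\|h\|^2=\int|\hat h(\xi)|^2e^{\pi|\xi|^2}d\xi$ gives, for $h\in\mathscr H$ and finite signed measures $\varsigma$,
$$\|h\|_2\le\|h\|,\qquad\|h\|_{H^m(\mathbb R^d)}\lesssim\|h\|,\qquad\Big\|\int k_x\,d\varsigma\Big\|=\|\varphi*\varsigma\|_2.\tag{3}$$
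The function $g_R=\int_{|y|\le2R}k_y\,dy$ satisfies
$$0\le g_R\le1,\qquad\|g_R\|^2\lesssim R^d,\qquad1-g_R(x)\lesssim e^{-R^2}\ \text{ for }|x|\le R.\tag{4}$$

Throughout, $n$ is large, and
$$L=\log n,\qquad t=np,\qquad S=n\hat\Sigma,\qquad T=\mathbb ES.$$
Under (L) we put $V=L^{d/\min(a,2)}$.

Let $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$, and write $X=O_*(u)$ if $\|X\|_{(q)}\le C_qu$ for every $q$. We call $X$ *moderate* if $X=O_*(V^C)$ for some $C$, and *negligible* if $X=O_*(V^{-C})$ for every $C$. The letter $\Xi$ denotes an $O_*(1)$ variable that does not vary with $\eta$ and may change from line to line. An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$. Since $G\le\|z\|^2\le4n^2$, such complements can be ignored in upper bounds.

Rosenthal's inequality in Hilbert space (Pinelis, 1994) gives, for a bounded Hilbert-valued function $\xi$ and $q\ge2$,
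$$\Big(\mathbb E\Big\|\int\xi\,dD\Big\|^q\Big)^{1/q}\le C_q\Big(\int t\|\xi\|^2\Big)^{1/2}+C_q\Big(\int t\|\xi\|^q\Big)^{1/q}.\tag{5}$$
In particular, the event that $\|z\|\le n^{2/3}$ and $\|S-T\|_{\rm HS}\le n^{2/3}$ is overwhelming. We have $G\le\eta\|f\|(2\|z\|-\eta\|f\|)$, and $\eta\|f\|$ is nondecreasing. So on this event,
$$\|f\|\ge1\text{ at }\eta=n^{3/4}\quad\Longrightarrow\quad G(\eta)\le0\text{ for all }\eta\ge n^{3/4}.\tag{6}$$

**Lemma 8.** *Let $O$ be a ball with centre $y$ and a fixed radius at most $1$. For $h\in\mathscr H$, $u\in\mathbb R$, $R\ge1$ and integers $m\ge1$,*
$$\sup_{|x-y|\le R}|h(x)-u|\le(CR)^m\Big(\|h-u\|_{L^2(O)}+\frac{\|h\|}{\sqrt{m!}}\Big).$$
*For fixed $R$ and $|x-y|\le R$, it follows that $|h(x)|\lesssim\|h\|_{L^2(O)}^{3/4}\|h\|^{1/4}$.*

**Proof.** By Cauchy–Schwarz on the Fourier side, directional derivatives of order $m$ are at most $(4\pi)^{m/2}\sqrt{m!}\,\|h\|$. Hence $h$ differs from its Taylor polynomial of degree $m-1$ at $y$ by at most
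$$(C|x-y|)^m\|h\|/\sqrt{m!}.\tag{7}$$
On $\{|x-y|\le R\}$, a polynomial of degree less than $m$ is bounded by $(CR)^m$ times its $L^2(O)$ norm. This follows by expanding it in Legendre polynomials on a cube inside $O$, and it proves the first claim.

For the second, take $\|h\|=1$ and $CR\ge2$. Choose the least $m\ge1$ with $(CR)^{-4m}\le\|h\|_{L^2(O)}$, and use $1/\sqrt{m!}\lesssim(CR)^{-4m}$. ∎

Under (S) and (P), $t(x)\lesssim t(y)e^{C|x-y|}$. Let $Q$ range over the unit lattice cubes, let $t_Q=\int_Qt$, and let $n_Q$ be the number of observations in $Q$.

**Lemma 9.** *Assume* (S) *or* (P). *For every $\varepsilon>0$ there are an integer $m$ and random variables $X_Q,Y_Q$ such that, for all $h\in H^m(Q)$,*
$$\Big|\int_Qh\,dD\Big|\le X_Q\|h\|_{H^m(Q)}+Y_Q\Big(\sum_{x_i\in Q}h(x_i)^2\Big)^{1/2}.$$
*If $t_Q\ge1$, then $X_Q=O_*(t_Q^{-1/2})$ and $Y_Q=O_*(t_Q^\varepsilon)$. If $t_Q<1$, then $\mathbb EX_Q^4\lesssim t_Q$ and $Y_Q=0$.*

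**Proof.** For $t_Q<1$ take $X_Q=C(n_Q+t_Q)$. Now let $\tau=t_Q\ge1$. Write $[h]_j=\|h\|_{H^j(Q)}$, $y^2=\sum_{x_i\in Q}h(x_i)^2$ and $\vartheta=d/m$.

The space $H^d(Q)$ is an algebra with uniformly bounded point evaluations, and $[h]_d\lesssim[h]_0^{1-\vartheta}[h]_m^\vartheta$. By (5), $|\int_Qh\,dD|\le Z\sqrt\tau\,[h]_d$ for all $h$, where $Z=O_*(1)$. Applying this to $h^2$ gives
$$\tau[h]_0^2\lesssim y^2+Z\sqrt\tau\,[h]_0^{2-2\vartheta}[h]_m^{2\vartheta},$$
and hence
$$[h]_0\lesssim y/\sqrt\tau+(Z/\sqrt\tau)^{1/(2\vartheta)}[h]_m.$$
Young's inequality gives $[h]_d\lesssim\tau^\varepsilon[h]_0+\tau^{-\varepsilon(1-\vartheta)/\vartheta}[h]_m$. Insert both bounds in $Z\sqrt\tau\,[h]_d$ and take $m$ large. ∎

### 4.2 Proof of Proposition 4

Put $v=\hat\mu-\mu$, so that $\|v\|=O_*(n^{-1/2})$. Since $\|\hat\mu\|^2\ge1/n$, we have $0\le\alpha_r\le1$. On the overwhelming event $\|v\|\le\|\mu\|/2$,
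$$n\alpha_r=\rho^{-1}-1-2\rho^{-2}\langle\mu,v\rangle+O(\|v\|^2+n^{-1}).$$
The quantity in the proposition is
$$2n\,\mathbb E\big[n\alpha_r(\langle\mu,v\rangle+\|v\|^2)\big]-\mathbb E\big[(n\alpha_r)^2\|\hat\mu\|^2\big].$$
The limit follows from $\mathbb Ev=0$, $n\mathbb E\|v\|^2=1-\rho$ and $n\mathbb E\langle\mu,v\rangle^2=\operatorname{Var}\mu(x_1)$. ∎

### 4.3 Estimates Common to (L) and (S)

Let $g=g_R$ with $R=CV^{1/d}$, where $C\ge1$ is so large that $\int t(1-g)\le1/n$ and $\int_{|x|>R}t\le1$. Put
$$h=g-f,\qquad\zeta=\sum_i(1-g(x_i))+\int t(1-g).$$
By (5), $\mathbb E\zeta^q\lesssim1/n$, so $\zeta$ is negligible. By (2) and (4),
$$M\le CV+\zeta^2/\eta.\tag{8}$$
Set $V_-=V$ if $a\le2$, and $V_-=V(\log L)^{-d/2}$ if $a>2$.

**Lemma 10.** (i) *On an overwhelming event, $\|f\|^2\gtrsim V_-$ for all $\eta\le n^{3/4}$.*

(ii) *For every $q$ there is $C_1\ge2$ such that $I=[L^{-C_1},L^{C_1}]$ satisfies $\mathbb E\sup_{\eta\notin I}G_+\lesssim L^{-q}$.*

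(iii) *Both $\operatorname{tr}T(T+1)^{-1}$ and $\sup_{\eta\in I}\|(T+1)^{1/2}h\|$ are moderate.*

**Proof.** (i) By monotonicity it suffices to take $\eta=n^{3/4}$. On an overwhelming event, $M\lesssim V$ and
$$\int tr^2\le\eta M+2\|z\|\|f\|+\|S-T\|_{\rm HS}\|f\|^2\le n^{4/5}.$$
Thus $\|r\|_{L^2(E)}\le n^{-1/20}$ for $E=\{p\ge n^{-1/10}\}$. If $a\le2$, then $|E|\asymp V$ and $\|f\|\ge\|f\|_2\ge|E|^{1/2}-1$.

If $a>2$, apply Lemma 8 to $f-1$ on a fixed ball inside $E$, with $m=\lfloor L/(40\log L)\rfloor$ and outer radius $c\sqrt m$. For small $c$ it gives $|r|\le n^{-1/40}+2^{-m}\|f\|\le\frac12$ on a ball of volume $\asymp V_-$. This proves (i).

(ii), (iii) Let $\Pi$ project onto the orthogonal complement of the functions in $\mathscr H$ that vanish to order $m=\lceil C'R^2\rceil$ at the origin. Its rank is at most $m^d$. For large $C'$, (7) gives $\|(1-\Pi)k_x\|\le1/n$ when $|x|\le R$. Therefore
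$$\operatorname{tr}T(T+1)^{-1}\le m^d+\int t\|(1-\Pi)k_x\|^2\le m^d+2.$$
By (5), both $\|(T+1)^{-1/2}z\|$ and $Y=\|(T+1)^{-1/2}(S-T)\|_{\rm HS}$ are then moderate.

The number $u=\|(T+1)^{1/2}h\|$ satisfies $u^2\le\sum_ih(x_i)^2+\|h\|^2+uY\|h\|$. Hence
$$u\le\zeta+\sqrt{\eta M}+(1+Y)(\|g\|+\sqrt M).$$
With (8), this proves (iii). Since $|N+\langle z,h\rangle|\le\zeta$, it also gives $|N|\le Z(\sqrt\eta+1/\sqrt\eta)$ for all $\eta>0$, with a single moderate $Z$.

For $\eta\le L^{-C_1}$ we get $G\le4ZL^{-C_1/2}$. For $L^{C_1}\le\eta\le n^{3/4}$, part (i) gives
$$G\le4Z\eta^{3/2}-\eta^2\le CZ^4\,1\{4Z\ge L^{C_1/2}\}\lesssim Z^5L^{-C_1/2}.$$
Larger $\eta$ are covered by (6). Taking $C_1$ large proves (ii). ∎

The next lemma treats a region where no observation has much leverage. Its resolvent comparison is of the kind used for ridge regression by Caponnetto and De Vito (2007). For $B\subset\mathbb R^d$ define
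$$T_B=\int_Bt\,k_x\otimes k_x,\qquad\ell(x)=\langle k_x,(T_B+1)^{-1}k_x\rangle,\qquad\omega=\int_Bt\ell^2 .$$
Note that $\ell(x)=\sup\{v(x)^2:\int_Btv^2+\|v\|^2\le1\}\le1$. Suppose $t\ge\tau$ on a ball of fixed radius that lies in $B$, at bounded distance from $x$. Then Lemma 8 gives
$$\ell(x)\lesssim\tau^{-3/4}.\tag{9}$$

**Lemma 11.** *Given $C_1$ and $q$, there is $C_2$ with the following property. If $\int_{B^c}t\le\sqrt n$ and $\omega\le L^{-C_2}$, then $\int_Br\,dD=N^\circ+N'$ for $\eta\in I$, where*
$$\mathbb EN^\circ(\eta)=0,\qquad\mathbb E\sup_I\big|N^\circ/\sqrt\eta\big|^4\lesssim V^2,\qquad\mathbb E\sup_I|N'|\lesssim L^{-q}.$$

**Proof.** Let $S_B$ and $z_B$ be the parts of $S$ and $z$ coming from $B$. Put
$$W=(T_B+1)^{1/2},\qquad\tilde S=T_B+S_{B^c},\qquad h^\circ=\eta(\tilde S+\eta)^{-1}g.$$
Since $(S+\eta)f=\sum_ik_{x_i}$,
$$h-h^\circ=-(\tilde S+\eta)^{-1}\Big[\sum_i(1-g(x_i))k_{x_i}+(S_B-T_B)h\Big].$$
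On $I$ we have $\tilde S+\eta\succeq L^{-C_1}W^2$, and so
$$|\langle z_B,h-h^\circ\rangle|\le L^{C_1}\|W^{-1}z_B\|\Big(\zeta+\|W^{-1}(S_B-T_B)W^{-1}\|_{\rm HS}\|Wh\|\Big).$$
The Hilbert–Schmidt norm has second moment at most $\omega$. The factors $\|W^{-1}z_B\|$ and $\sup_I\|Wh\|$ are moderate by (5) and Lemma 10(iii). For large $C_2$, this term can therefore be put in $N'$, as can $\int_B(1-g)\,dD$.

Now condition on the indices and positions of the observations outside $B$. This fixes $\tilde S$. The conditional mean of $z_B$ is
$$\bar z=-\frac{D(B^c)}{n\mathbb P(B)}\int_Btk_x .$$
We have $D(B^c)=O_*(n^{1/4})$ and $\int_Bt(h^\circ)^2\le\eta\|g\|^2$. By Cauchy–Schwarz, $\sup_I|\langle\bar z,h^\circ\rangle|$ is negligible, and it too goes in $N'$. What remains is $N^\circ=\langle z_B-\bar z,h^\circ\rangle$, which has mean zero.

Let $u_\eta=h^\circ/\sqrt\eta$. Then $\eta\partial_\eta u_\eta=\big(\frac12-\eta(\tilde S+\eta)^{-1}\big)u_\eta$, where the operator is a contraction commuting with $\tilde S$. Define
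$$\Psi:\mathscr H\to L^2(I,d\eta/\eta;\mathbb R^2),\qquad\Psi v=\big(\langle v,u_\eta\rangle,\langle v,\eta\partial_\eta u_\eta\rangle\big).$$
Sobolev's inequality in the variable $\log\eta$ gives $\sup_I|N^\circ|/\sqrt\eta\lesssim\|\Psi(z_B-\bar z)\|$. Furthermore $\|\Psi k_x\|^2\le L^C\ell(x)$, and
$$\int_Bt\|\Psi k_x\|^2\le2\int_0^\infty\langle g,\tilde S(\tilde S+\eta)^{-2}g\rangle\,d\eta\le2\|g\|^2 .$$
The observations in $B$ are conditionally i.i.d., and their number is at most $2n\mathbb P(B)$. So (5) yields $\mathbb E\|\Psi(z_B-\bar z)\|^4\lesssim V^2+L^{2C}\omega\lesssim V^2$. ∎

### 4.4 Proof of Theorem 5

Take $B=\mathbb R^d$. We first show that $\omega$ is smaller than every power of $1/L$. In the compactly supported case, (9) gives $\ell\lesssim n^{-3/4}$ on the support, so $\omega\lesssim n^{-1/2}$.

For a mixture, take the component that is largest at $x$ and move a bounded distance toward its centre. Since $s^a-(s-1)^a\ge s^{a-1}$ for $s\ge1$, we find a ball of fixed radius on which $t\gtrsim t(x)e^{c|x|^{a-1}}$. (For bounded $x$ this is immediate.) By (9) and $\ell\le1$,
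$$t\ell^2\lesssim\min\big(t^{-1/2},\,e^{-c|x|^{a-1}}\big).$$
Use the first bound on a ball of radius $c'L^{1/a}$ on which $t\ge\sqrt n$, and the second outside it. This proves the claim about $\omega$.

Fix $q$, choose $I$ by Lemma 10, and apply Lemma 11 with exponent $q+C_1$. For $\eta\in I$, (1) gives $\mathbb EG\le2\eta\,\mathbb E|N'|\lesssim L^{-q}$. With Lemma 10(ii), this proves the bound on $\Gamma_n$.

Put $Z=\sup_I|N^\circ|/\sqrt\eta$. On the event of Lemma 10(i),
$$\sup_IG\le\sup_{\eta>0}\big(2\eta^{3/2}Z-c\eta^2V_-\big)+2L^{C_1}\sup_I|N'|.$$
The first term is at most $CZ^4/V_-^3$. Taking $q$ large, we obtain
$$\Gamma_n^*\lesssim V^2/V_-^3\le L^{-d/2}(\log L)^{3d/2}.\qquad∎$$

### 4.5 The Sparse Layer

We work in one of two settings.

- Under (S), $\eta$ ranges over $I$, $|j|=O(\log L)$, and $b=L^{1-1/a}$. Bounds are uniform in $j$ and hold simultaneously for $\eta\in I$.
- Under (P), $\eta$ and $j$ are fixed, and $b=n^{-\kappa/d}$.

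For fixed $s>0$ put $A_s=\{|\log t-j|\le s\}$. Direct computation gives $|A_s|\asymp U$, and $|\partial^\beta\log t|\lesssim b^{|\beta|}$ on $A_s$ for $\beta\ne0$. In both settings $b$ is a negative power of $V$.

We also have $M=O_*(V)$. Under (S) this is (8). Under (P), use (2) and (4) with $R^d=V\eta^{-\kappa}$:
$$M\lesssim R^d+\eta^{-1}\big(\#\{i:|x_i|>R\}+ne^{-2R^2}\big),\qquad n\mathbb P(|x|>R)\lesssim\eta R^d.\tag{10}$$

Introduce the signed measure $\nu=dx-\sum_iw_i\delta_{x_i}$ and the function $F=\varphi*\nu$. Then $r=\varphi*F$ and $\|1-F\|_2=\|f\|$. Define the local energy
$$\mathcal E_s=\int_{A_s}F^2+\eta\sum_{x_i\in A_s}w_i^2\ \le\ 2|A_s|+2M.$$
The residual $r$ need not have one sign. Part (ii) of the next lemma shows that its slowly varying averages are, up to a small error, energies.

**Lemma 12.** *Let $\chi=\chi_0(\log t-j)$ with $\chi_0\in C_c^\infty(-s,s)$, and let $\mathcal R=\varphi*(\chi\nu)-\chi F$.*

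(i) *$\|\mathcal R\|_2\lesssim\sqrt{b\,\mathcal E_s}+\Xi/V$, and the $L^1$ and $L^2$ norms of $\mathcal R$ outside $A_s$ are negligible.*

(ii) $\displaystyle\Big|\int\chi r-\int\chi F^2-\eta\sum_i\chi(x_i)w_i^2\Big|\lesssim\sqrt b\,\mathcal E_s+\Xi.$

(iii) *$\sum_{Q\subset A_2}\|r\|_{H^m(Q)}^2\lesssim\mathcal E_3+\Xi$ for every fixed $m$.*

(iv) *$\sup_\eta\mathcal E_s=O_*(U)$.*

**Proof.** (i) Let
$$\Lambda(x)=\int e^{-|x-y|^2}d|\nu|(y)\lesssim1+\sqrt{M/\eta}\,\sum_ie^{-|x-x_i|^2}.$$
By (5), the last sum is $O_*(1+t(x))$. Hence $\|\Lambda\|_{L^2(A_s)}$ is moderate, and likewise so is $|\nu|(A_s)$. The support of $\chi$ is at distance $\gtrsim1/b$ from $A_s^c$. So both norms of $\mathcal R$ outside $A_s$ are at most $Ce^{-c/b^2}|\nu|(A_s)$, which is negligible.

Inside $A_s$, expand $\chi(y)$ about $x$ to order $m$ in
$$\mathcal R(x)=\int\varphi(x-y)\big(\chi(y)-\chi(x)\big)\,d\nu(y).$$
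Each $y^\beta\varphi(y)$ is a linear combination of derivatives of $\varphi$ of order at most $|\beta|$. Therefore
$$|\mathcal R|\lesssim b\,1_{\operatorname{supp}\chi}\sum_{|\beta|<m}|\partial^\beta F|+b^m\Lambda.$$
Every derivative of $F$ is bounded by a multiple of $\Lambda$. Interpolating between $L^2(Q)$ and $H^{m(2m+1)}(Q)$ gives
$$\|F\|_{H^m(Q)}\lesssim b^{-1/2}\|F\|_{L^2(Q)}+b^m\|\Lambda\|_{L^2(Q)}.$$
Sum the squares over the cubes meeting $\operatorname{supp}\chi$, all of which lie in $A_s$. Taking $m$ large proves (i).

(ii) Since $r(x_i)=\eta w_i$ and $r=\varphi*F$,
$$\int\chi r-\eta\sum_i\chi(x_i)w_i^2=\int r\,d(\chi\nu)=\int\chi F^2+\int F\mathcal R .$$
Apply (i), writing $F=1-(1-F)$ outside $A_s$.

(iii) The function $\varphi*(F1_{A_3})$ has $H^m(\mathbb R^d)$ norm $\lesssim\sqrt{\mathcal E_3}$. On $A_2$, the remaining part of $r$ and its derivatives are at most $Ce^{-c/b^2}(1+\|f\|)$.

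(iv) Take $0\le\chi_0\le1$, equal to $1$ on $[-s,s]$ and supported in $(-s-1,s+1)$. We have $|\varphi*\chi-\chi|\lesssim b$, with a negligible contribution outside $A_{s+1}$. Thus
$$\int\chi r=\int(\varphi*\chi)F\le\tfrac12\int\chi F^2+CU+Cb\,\mathcal E_{s+1}+\Xi.$$
With (ii), this gives $\mathcal E_s\lesssim U+\sqrt b\,\mathcal E_{s+1}+\Xi$. Iterate a fixed number $q$ of times, where $b^{q/2}V\le1$, and use $\sup_\eta\mathcal E_{s+q}=O_*(V)$. ∎

We next bound the energy from below where observations are scarce. We use a result of Vybíral (2020, Corollary 2): if $\mathbf C$ is an $m\times m$ correlation matrix, then its entrywise square satisfies $\mathbf C\circ\mathbf C\succeq\mathbf 1\mathbf 1^\top/m$. Gaussian Gram matrices have this form. By (3), every signed measure $\varsigma$ supported on $m$ points therefore satisfies
$$|\varsigma(\mathbb R^d)|\le\sqrt m\,\|\varphi*\varsigma\|_2.\tag{11}$$

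**Lemma 13.** *There are $s_0,c_*>0$ with the following property. Let $\theta=\theta_0(\log t)$, where $\theta_0\in C_c^\infty(\mathbb R)$, $0\le\theta_0\le1$ and $\theta_0=1$ on $[-s_0,0]$. Then $\mathbb E\int\theta tr\ge c_*U$ for deterministic $\eta$ and all large $n$. The constants $s_0,c_*$ depend on neither $\theta_0$ nor $\eta$.*

**Proof.** Fix $j\le-2$ and put $U_1=|A_2|$. Take $0\le\chi_0\le1$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. For large $n$ we have $\int\chi\ge c_0U_1$, with $c_0\in(0,1)$ independent of $j$.

The measure $\varsigma=\chi\,dx-\chi\nu$ is supported on the $m$ observations in $A_2$, and
$$\varphi*\varsigma=\varphi*\chi-\chi F-\mathcal R .$$
By Lemma 12, $\|\mathcal R\|_2=o(\sqrt{U_1})$ and $\int|\mathcal R|=o(U_1)$ in probability.

Suppose that $\int_{A_2}F^2\le c_0^2U_1/16$. Then, outside an event of probability $o(1)$,
$$\varsigma(\mathbb R^d)\ge c_0U_1/2,\qquad\|\varphi*\varsigma\|_2\le2\sqrt{U_1},$$
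and (11) forces $m\ge c_0^2U_1/16$. But $\mathbb Em\le e^{j+2}U_1$. By Markov's inequality, for a sufficiently negative $j$ the supposition fails with probability at least $1/2$. Thus $\mathbb E\int_{A_2}tF^2\ge2c_*U$ for some $c_*>0$.

Put $s_0=2-j$. Apply Lemma 12(ii) and (iv) to the cutoff $\theta t$, whose profile is $e^y\theta_0(y)$. This gives $\mathbb E\int\theta tr\ge\mathbb E\int\theta tF^2-o(U)\ge c_*U$. ∎

Both lower bounds below use the identity
$$N=\int\theta tr-\sum_i\theta(x_i)r(x_i)-\int(1-\theta)r\,dD.\tag{12}$$
The derivatives of $\theta$ tend to zero uniformly. For large $n$, multiplication by $1-\theta$ is therefore bounded on $H^m(Q)$ by a constant independent of $\theta_0$.

### 4.6 Proof of Theorem 6

**Decomposition under (S).** Here $U^2/V\ge1/L$. Choose $I$ by Lemma 10 with $q=2$, and let $J=\lceil C\log L\rceil$ with $C$ large. We split the cubes into three groups.

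*Dense cubes.* Let $B$ be the union of the cubes with $t_Q\ge e^J$. By (9), $\omega\lesssim\int_Bt^{-1/2}\lesssim Ve^{-J/2}$. Also $\int_{B^c}t\lesssim Ve^J\le\sqrt n$. So Lemma 11 applies with exponent $C_1+2$.

*Remote cubes.* The cubes with $t_Q<e^{-J}$ have total $t$-mass $\lesssim Ve^{-J/2}$, and $|r|\le1+\sqrt M$. By Cauchy–Schwarz, the integral of $|r|$ against $|D|$ over these cubes has expected supremum over $I$ of order at most $L^{-C_1-2}$.

*Intermediate cubes.* For $-J\le j<J$, the cubes with $e^j\le t_Q<e^{j+1}$ lie in $A_2$, so there are $O(U)$ of them. Choose $\varepsilon$ in Lemma 9 so that $e^{\varepsilon J}\lesssim L^{1/4}$. Let $\theta$ be zero or as in Lemma 13. By Lemmas 9 and 12(iii), summing over these cubes gives
$$\sum_Q\Big|\int_Q(1-\theta)r\,dD\Big|\lesssim\Big(\sum_QX_Q^2\Big)^{1/2}(\mathcal E_3+\Xi)^{1/2}+\Big(\sum_QY_Q^2\Big)^{1/2}(\eta\,\mathcal E_3)^{1/2}.$$
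By Lemma 12(iv) and Hölder's inequality, this is at most $\mathcal X_j+\sqrt\eta\,\mathcal Y_j$ for all $\eta\in I$, where
$$\|\mathcal X_j\|_{(2)}\lesssim Ue^{-|j|/4},\qquad\sum_j\|\mathcal Y_j\|_{(4)}\lesssim UL^{1/4}.\tag{13}$$

**Upper bound under (S).** Take $\theta=0$, $\mathcal X=\sum_j\mathcal X_j$ and $\mathcal Y=\sum_j\mathcal Y_j+\sup_I|N^\circ|/\sqrt\eta$. Up to terms of expectation $O(L^{-2})$, Lemma 10 and (1) give
$$\sup_\eta G\le\sup_\eta\big(2\eta\mathcal X+2\eta^{3/2}\mathcal Y-c\eta^2V\big)\lesssim\frac{\mathcal X^2}V+\frac{\mathcal Y^4}{V^3}.$$
Since $V=UL$ and $U\ge1$, it follows that
$$\Gamma_n^*\lesssim\frac{U^2}V+\frac{U^4L+V^2}{V^3}+L^{-2}\lesssim\frac{U^2}V .$$

**Lower bound under (S).** Take $\eta=\gamma/L$ with $\gamma>0$ fixed, and $\theta_0=1$ on $[-s,s]$ with $s\ge s_0$. The first term of (12) has mean at least $c_*U$.

The support of $\theta$ contains $O(U)$ observations on average. By Cauchy–Schwarz and Lemma 12(iv), the second term has mean $O(\sqrt\eta\,U)=o(U)$.

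In the third term, $\theta=0$ on the dense cubes and $\mathbb EN^\circ=0$. So the dense and remote cubes contribute $o(1)$ to its mean. By (13), the others contribute at most $CUe^{-s/4}+o(U)$.

For large $s$ we conclude that $\mathbb EN\ge c_*U/2$. By (1) and (8),
$$\mathbb EG\ge c_*\eta U-C\eta^2V=(c_*\gamma-C\gamma^2)\,U^2/V.$$
A small $\gamma$ gives the claim.

**Upper bound under (P).** For $0<u\le n^{4/5}$,
$$\#\{Q:t_Q\ge u\}\asymp Vu^{-\kappa},\qquad\int_{t\le u}t\lesssim Vu^{1-\kappa},\tag{14}$$
and the upper bound on the count holds for all $u>0$.

If $u$ is an integer and $t_Q\ge u$, then $n_Q\ge u$ with probability at least $1/2$. Multinomial counts are negatively associated, so Chernoff's bound applies to sums of the indicators $1\{n_Q\ge u\}$ (Dubhashi and Ranjan, 1998). Apply it at dyadic values of $u$, and to the count in (10) at dyadic values of $\eta$. By monotonicity, on an overwhelming event,
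$$\#\{Q:n_Q\ge u\}\gtrsim Vu^{-\kappa}\quad(1\le u\le\tfrac12n^{4/5}),\qquad M\lesssim V\eta^{-\kappa}\quad(1\le\eta\le n^{3/4}).$$

A cube with $n_Q\ge C_3\eta$ has either $\sup_Q|f|\ge\frac12$ or $\sum_{x_i\in Q}r(x_i)^2\ge C_3\eta/4$. By (3), $\sum_Q\sup_Qf^2\lesssim\|f\|^2$. Hence
$$V(C_3\eta)^{-\kappa}\lesssim\|f\|^2+M/C_3.$$
Since $\kappa<1$, a large $C_3$ gives $\|f\|^2\gtrsim V\eta^{-\kappa}$ for $1\le\eta\le n^{3/4}$.

Now let $B$ be the union of the cubes with $t_Q\ge1$, and write
$$N=\int_{B^c}f\,dD-D(B^c)-\int_Br\,dD.$$
By (5), both $\|\int_{B^c}k_x\,dD\|$ and $D(B^c)$ are $O_*(\sqrt V)$. To the last term apply Lemma 9 with $\varepsilon=\kappa/4$, noting that $\sum_{Q\subset B}t_Q^{2\varepsilon}\lesssim V$ by (14). For all $\eta>0$ we obtain
$$|N|\le\Xi\Big(V+\sqrt{V(1+\eta)M}\Big).$$

For $\eta\le1$, the bound $\eta M(\eta)\le M(1)\lesssim V$ gives $G\le\Xi V$. For $1\le\eta\le n^{3/4}$,
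$$G\le V\big(\Xi\,\eta^{(3-\kappa)/2}-c\,\eta^{2-\kappa}\big),$$
whose supremum is $O_*(V)$ because $(3-\kappa)/2<2-\kappa$. Larger $\eta$ are covered by (6). Therefore $\Gamma_n^*\lesssim V$.

**Lower bound under (P).** Fix a small $\eta$. The constants below do not depend on it, though the threshold for $n$ may. By (10), $\mathbb EM\lesssim V\eta^{-\kappa}$.

Let $\theta=1$ where $\eta^{1/(1-\kappa)}\le t\le\eta^{-1/2}$, and let it vanish when $t$ is outside this range by a factor of $2$. The first term of (12) has mean at least $c_*V$. We bound the rest by Cauchy–Schwarz and (14).

- The second term has absolute mean at most $(\eta\,\mathbb EM)^{1/2}(\int\theta t)^{1/2}\lesssim V\eta^{(1-\kappa)/4}$.
- By Lemma 9, the part of the third term with $t\ge\eta^{-1/2}$ has absolute mean at most a constant times
$$\big(V\eta^{(1+\kappa)/2}\big)^{1/2}(V+\mathbb EM)^{1/2}+V^{1/2}(\eta\,\mathbb EM)^{1/2}\lesssim V\eta^{(1-\kappa)/4}.$$
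- The region $t\le\eta^{1/(1-\kappa)}$ has $t$-mass $\lesssim V\eta$. By (5), its part has absolute mean $\lesssim(V\eta)^{1/2}(1+\mathbb EM)^{1/2}\lesssim V\eta^{(1-\kappa)/2}$.

For small $\eta$ we thus have $\mathbb EN\ge c_*V/2$, and so $\mathbb EG\ge(c_*\eta-C\eta^{2-\kappa})V$. Since $\kappa<1$, the coefficient is positive for small $\eta$. ∎

## 5. Conclusion and Discussion

For the distributions studied here, the gain of S-KMSE comes from the layer where the sample thins out, while its bias is paid over the whole covered region. Balancing the two gives the order $U^2/(n^2V)$. With light tails, the Gaussian kernel extrapolates across that layer from the dense region next to it, and almost no gain remains.

The results of Section 3 are asymptotic, and their constants depend on the density, dimension and bandwidth. They do not contradict the good small-sample, high-dimensional performance reported by Muandet et al. (2016). We have not treated the exponent $a=1$, where neither the extrapolation argument nor the slow-variation argument applies. Nor have we shown that cross-validation attains the gain in Theorem 6.
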